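# Limits of Reed-Solomon and Linear Outer Codes in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ngo, Porat and Rudra build ℓ₁/ℓ₁ compressed sensing matrices by concatenating an outer code with the identity code. For sparsity $d$, signal length $N$ and a fixed approximation factor, a random outer code needs only $O(d\log N)$ measurements. We prove that algebraic outer codes lose more than a constant factor in the settings below. The bounds hold for every decoder, even for non-negative signals without measurement noise.

- (*Full-length Reed-Solomon codes in characteristic two*) For the code of dimension $k$, approximation factor $1+\epsilon<2$ needs $(dk/4\epsilon)^2$ measurements. This matches the known upper bound up to a constant.
- (*All Reed-Solomon codes*) Over every finite field and for every set of evaluation points, a fixed approximation factor below 2 needs $\Omega(d\log N\log\log_d N)$ measurements.
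- (*All $\mathbb F_2$-linear codes with alphabet size at least $d$*) For $N\ge d^9$, even exactly sparse signals need $\Omega(d\log N\log\log d)$ measurements. With high probability, a random such code needs $\Omega(d\log N\log d)$.

We also derive limits on list recovery, including one for Reed-Solomon codes over every prime field.

**1998 ACM Subject Classification** E.4 Coding and Information Theory, F.2.1 Numerical Algorithms and Problems

**Keywords and phrases** Compressed Sensing, Lower Bounds, Kautz-Singleton Matrices, List Recovery, Value Sets

## 1 Introduction

A compressed sensing scheme consists of a $t\times N$ matrix $M$ and a decoder that turns the measurements $Mx$ into an estimate $\hat x$. Let $\sigma_d(x)$ be the $\ell_1$ norm of $x$ after its $d$ entries of largest magnitude are deleted. The ℓ₁/ℓ₁ "for all" guarantee asks that every signal satisfy
$$\|x-\hat x\|_1\le(1+\epsilon)\,\sigma_d(x).\tag{1}$$
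For fixed $\epsilon$, the optimal number of measurements is $\Theta(d\log(N/d))$ [7, 13]. See [18] for the dependence on $\epsilon$.

A code with $N$ codewords, block length $n$ and alphabet size $q$ gives a matrix with $t=nq$ rows: replace each symbol by the corresponding standard basis vector of $\mathbb R^q$. Ngo, Porat and Rudra [19] showed that list recovery of the code leads to sub-linear time decoding. For a full-length Reed-Solomon (RS) code, the matrix is that of Kautz and Singleton [14] and DeVore [6]. With it, they obtain (1) from $O(d^2(\log_dN)^2/\epsilon^2)$ measurements. Their schemes for non-negative signals use Parvaresh-Vardy codes and random codes.

The construction itself loses nothing. A random code with $q=O(d)$ and $n=O(\log N)$ defines a lossless expander, which gives (1) for fixed $\epsilon$ [13]. Later sub-linear time schemes that improve on the number of measurements, such as [5, 9], also rely on random hashing. The codes with fast algebraic list recovery used in [19], however, are linear.

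How much can be gained while keeping such a code? One could change the decoder, the field or the evaluation points, or move to another linear code. We give limits on each of these changes.

**Our Results.** Throughout, the matrix has one column for *every* message of the code, so $N=q^k$ for an RS code of dimension $k$.

Our first result shows that the analysis in [19] is tight in characteristic two. For $0<\epsilon<1$, guarantee (1) forces $q\ge dk/(4\epsilon)$ and $n\ge k/(4\epsilon)$ (Theorem 3.4). Hence the full-length code needs $\Omega(d^2k^2/\epsilon^2)$ rows, and dropping evaluation points saves at most a factor $O(d)$. In several cases we find the null space constant of the full-length matrix exactly (Theorem 3.3).

That argument uses subgroups, so one may hope to escape it in a prime field with few subgroups. Our second result holds in every field and for all evaluation points. For fixed $\epsilon<1$,
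$$t=\Omega(d\log N\log\log_dN)$$
(Theorem 3.6). Thus no RS code gives an optimal matrix when $N$ is super-polynomial in $d$. We also show that every RS code with $q=O(\ell)$ has input lists of size $\ell$ containing $N^{\Omega(1)}$ codewords (Corollary 3.7). For full-length folded RS codes of dimension at least $2s+3$, where $s$ is the folding parameter, we get $t\ge d\cdot2^{\Omega(\sqrt{\log d})}$ (Theorem 3.8).

Our third result covers every $\mathbb F_2$-linear code with $q\ge d$. This includes the Parvaresh-Vardy codes and their concatenations as used in [19]. If $N\ge d^9$, then telling $d$-sparse signals apart already needs $\Omega(d\log N\log\log d)$ rows (Theorem 4.3). A random $\mathbb F_2$-linear code needs $\Omega(d\log N\log d)$ rows (Theorem 4.5). We also obtain bounds for list recovery and lossless expansion. Linear lossless expanders are the main tool in the sparse Walsh-Hadamard transform of [4].

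We are not aware of earlier bounds exceeding the general ones of [7, 18] for arbitrary RS codes or for arbitrary linear codes.

The second and third results are not known to be tight. For full-length codes over a general prime field, our bound is $\Omega((k+d\log k)^2/\epsilon^2)$, against the upper bound $O(d^2k^2/\epsilon^2)$. We also leave open whether $\log\log d$ can be replaced by $\log d$ for all $\mathbb F_2$-linear codes.

**Our Techniques.** Each bound on measurements comes from a null vector with much of its mass on few coordinates.

For RS codes, start with the $q$ constants $c$ and the $q$ lines $X+c$. At each evaluation point, both families take every value once. They still have equal measurements after we apply a polynomial $\Phi$ to each member. If $\Phi$ has few values, the constants collapse onto few coordinates.

The best choices of $\Phi$ are the "good polynomials" of Tamo and Barg [21]. Subfields and subspace polynomials were used to limit list decoding in [1, 10]. In an arbitrary field we instead compose quadratic maps. It is known that $j$ iterations of a typical quadratic leave about $2q/j$ values when the field is large enough [12, 20]. We choose a new quadratic at each step by averaging, which works for every $q$ and $j$.

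We combine this with an alternating sum over a cube of codewords. Such sums are classical in discrete tomography (see [17]). Related sumsets give the list recovery lower bounds of [3, 15].

For $\mathbb F_2$-linear codes we build a cube one generator at a time. When the cube fills a $2^{-c}$ fraction of the alphabet, forcing a collision at one position costs about $c$ linear conditions. The next generator can therefore handle about $(\log N)/c$ positions, and summing over $c$ gives the factor $\log\log d$.

Such a harmonic sum appears in the work of Fancsali and Sziklai [8] on subspaces meeting a given family of subspaces. A real null vector needs more, since the colliding vertices must have opposite signs. We arrange this with a random choice and a potential function. For random codes we use a second moment argument over subspaces, as Błasiok et al. [2] do for random rows of the Hadamard matrix.

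## 2 Coding Theory and Null Space Facts

Logarithms are to base 2, except for $\ln$. A *code* $C$ maps each of $N$ messages to a word of length $n$ over an alphabet of size $q$. It is *$(\ell,L)$-zero error list recoverable* if, for all sets $S_1,\dots,S_n$ of size at most $\ell$, at most $L$ messages $u$ satisfy $C(u)_j\in S_j$ for every $j$.

The *matrix of $C$* is $M=M_{C\circ\mathrm{ID}}$. It has $t=nq$ rows $(j,\beta)$ and a column for each message $u$. The entry is 1 if $C(u)_j=\beta$ and 0 otherwise. Write $e_u$ for the standard basis vector indexed by $u$.

A *null vector* is a non-zero real vector $v$ with $Mv=0$. Its entries sum to zero, so its positive part $v_+$ and negative part $v_-$ each have norm $\|v\|_1/2$.

The messages of an $[n,k]_q$-RS code are all polynomials over $\mathbb F_q$ of degree less than $k$. They are evaluated at $n$ distinct points. We always assume $2\le k\le n\le q$. The code has *full length* if $n=q$.

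▶ **Definition 2.1.** A matrix is *$(d,\epsilon)$-sensing* if some decoder achieves (1) for every non-negative signal. It is *$d$-separating* if distinct non-negative $d$-sparse signals have distinct measurements. Its *null space constant* is
$$\rho_d=\max_v\frac{\|v\|_1-\sigma_d(v)}{\|v\|_1},$$
where $v$ ranges over null vectors.

Recovery with any finite approximation factor requires a $d$-separating matrix. The next two facts are known; for the second see [16]. Both are proved in Appendix A.

▶ **Lemma 2.2.** *A $d$-separating matrix has no null vector whose two parts are both $d$-sparse. A $(d,\epsilon)$-sensing matrix has $\rho_d\le\epsilon/(1+\epsilon)$.*

▶ **Lemma 2.3.** *The matrix of an $[n,k]_q$-RS code has $\rho_d\le d(k-1)/(2n)$.*

## 3 Limits of Reed-Solomon-based compressed sensing

In Sections 3.1–3.3, $M$ is the matrix of an $[n,k]_q$-RS code with arbitrary evaluation points.

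### 3.1 From polynomials to null vectors

The *fibers* of a polynomial $\Phi$ are the non-empty sets $\{c\in\mathbb F_q\mid\Phi(c)=y\}$. The first lemma will bound the alphabet size.

▶ **Lemma 3.1.** *If $1\le\deg\Phi\le k-1$, then*
$$v=\sum_{c\in\mathbb F_q}e_{\Phi(c)}-\sum_{c\in\mathbb F_q}e_{\Phi(X+c)}\tag{2}$$
*is a null vector. If the $d$ largest fibers of $\Phi$ contain $F$ points in total, then $\rho_d\ge F/(2q)$.*

**Proof.** At an evaluation point $\alpha$, the two sums take the multisets of values $\{\Phi(c)\}_c$ and $\{\Phi(\alpha+c)\}_c$. These are equal, so $Mv=0$.

The first sum is supported on constant polynomials and the second on non-constant ones. Hence $\|v\|_1=2q$. The entry of $v$ at the constant $y$ is the size of the fiber over $y$. ◀

The second lemma will bound the block length.

▶ **Lemma 3.2.** *Let $r=\lceil n/(k-1)\rceil$.*

*(i) $\rho_1=(k-1)/(2n)$.*

*(ii) There is a null vector whose two parts are $2^{r-1}$-sparse. Moreover, $n\ge rk/4$.*

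**Proof.** (i) For $0\le i\le k-1$, let $\mu_i$ be the probability vector of the random polynomial $\lambda\prod_{\alpha\in T}(X-\alpha)$. Here $\lambda$ is uniform in $\mathbb F_q^*$, and $T$ is an independent uniform set of $i$ evaluation points. At each evaluation point this polynomial is zero with probability $i/n$, and otherwise is uniform in $\mathbb F_q^*$.

Put $\theta=(k-1)/n$. Then $\theta e_0+(1-\theta)\mu_0-\mu_{k-1}$ is a null vector of norm 2, with entry $\theta$ at the zero polynomial. Lemma 2.3 gives the matching upper bound.

(ii) Split the evaluation points into $r$ groups of size at most $k-1$. Let $g_i$ be a monic polynomial of degree exactly $k-1$ that vanishes on group $i$. Define
$$g_T=\sum_{i\in T}g_i,\qquad v=\sum_{T\subseteq[r]}(-1)^{|T|}e_{g_T}.$$
At a point of group $i$, the terms $T$ and $T\triangle\{i\}$ cancel. Thus $Mv=0$.

To see that $v\ne0$, take an additive character $\psi$ of $\mathbb F_q$ with $\psi(1)\ne1$. Let $\chi(f)$ be the value of $\psi$ at the coefficient of $X^{k-1}$ in $f$. Then
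$$\sum_fv_f\chi(f)=(1-\psi(1))^r\ne0.$$
There are $2^{r-1}$ terms of each sign, which gives the sparsity. Finally $r\ge2$, so $n>(r-1)(k-1)\ge rk/4$. ◀

### 3.2 Specific instantiations

▶ **Theorem 3.3.** *Let $n=q$, $D=k-1$ and $dD<q$. Then $\rho_d=dD/(2q)$ in each of the following cases:*

*(a) $D$ divides $q$;*

*(b) $D$ divides $q-1$;*

*(c) $d\le\left\lceil\binom qD/q^{D-1}\right\rceil$.*

**Proof.** By Lemmas 2.3 and 3.1, it suffices to find a polynomial of degree $D$ with $d$ fibers of size $D$. We use three constructions from [21].

For (a), take $\Phi=\prod_{u\in V}(X-u)$, where $V$ is an additive subgroup of order $D$. Its fibers are the $q/D$ cosets of $V$.

For (b), take $X^D$, which has $(q-1)/D$ fibers of size $D$.

For (c), consider the $\binom qD$ monic polynomials of degree $D$ with $D$ distinct roots in $\mathbb F_q$. Their non-constant coefficients can be chosen in only $q^{D-1}$ ways. Hence $d$ of them have the form $\Phi-y$ for a common $\Phi$. ◀

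▶ **Theorem 3.4.** *Let $q$ be a power of 2.*

*(i) If $M$ is $(d,\epsilon)$-sensing with $0<\epsilon<1$, then $q\ge dk/(4\epsilon)$ and $n\ge k/(4\epsilon)$. Hence $t\ge dk^2/(16\epsilon^2)$, and $t\ge(dk/4\epsilon)^2$ for the full-length code.*

*(ii) If $M$ is $d$-separating, then $q>dk/2$ and $n>\frac14k\log(2d)$.*

**Proof.** Let $D\ge k/2$ be the largest power of 2 that is at most $k-1$. Take $\Phi=\prod_{u\in V}(X-u)$ for an additive subgroup $V$ of order $D$.

(i) Lemma 3.1 gives $\rho_d\ge\min(dD,q)/(2q)$. Lemma 2.2 gives $\rho_d<\min(\epsilon,1/2)$. Therefore $dD/(2q)<\epsilon$. The bound on $n$ follows from Lemma 3.2(i), since $\rho_1\le\rho_d$.

(ii) The polynomial $\Phi(X+c)$ depends only on the coset $c+V$. Both parts of (2) are therefore $(q/D)$-sparse, and so $q/D>d$. Likewise, Lemma 3.2(ii) gives $2^{r-1}>d$ and $n\ge rk/4$. ◀

We restate these bounds in the terms of [19, Theorem 3.5]. Suppose $d\ge\max(\log N,1/\epsilon)$. If $q\le d^3$, then $k\ge\frac13\log_dN$. Otherwise $q>d^3\ge(d/\epsilon)\log N$. In both cases the full-length code in characteristic two needs
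$$t=\Omega\big(d^2(\log_dN)^2/\epsilon^2\big),$$
which is the number of measurements used there.

### 3.3 Arbitrary fields

Every field has polynomials of low degree with few values.

▶ **Lemma 3.5.** *For every prime power $q$ and integer $j\ge0$, some polynomial of degree $2^j$ takes at most $1+2q/(j+2)$ values on $\mathbb F_q$.*

**Proof.** Start with $\Phi_0=X$. Suppose $\Phi_j$ has value set $A$, of size $b_j+1$.

Some $c\in\mathbb F_q$ is the sum of at least $\binom{|A|}2/q$ unordered pairs of distinct elements of $A$. These pairs are disjoint, and the map $y\mapsto y^2-cy$ identifies the two members of each pair. Thus $\Phi_{j+1}=\Phi_j^2-c\Phi_j$ satisfies
$$b_{j+1}\le b_j-\frac{b_j^2}{2q}.$$
While $b_{j+1}>0$, this implies $1/b_{j+1}\ge1/b_j+1/(2q)$. Since $b_0<q$, we get $b_j\le2q/(j+2)$. ◀

▶ **Theorem 3.6.** *Let $q$ be any prime power, let $0<\epsilon<1$, and put $\Delta=d+d/\epsilon$. If $M$ is $(d,\epsilon)$-sensing, then*
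$$q\ge\frac{\Delta\log(2k)}6,\qquad n\ge\frac k4\max\left(\log\Delta,\frac1\epsilon\right).\tag{3}$$
*Consequently, with an absolute implied constant,*
$$t=\Omega\big(\Delta\log N\cdot\log(2\log_\Delta N)\big).$$

**Proof.** Lemma 2.2 gives $\rho_d\le d/\Delta<1/2$.

Apply Lemma 3.5 with $j=\lfloor\log(k-1)\rfloor$. We have $j+2\ge\log(2k)$ and $\log(2k)\le q$. The resulting polynomial therefore has $a\le3q/\log(2k)$ values. Its $d$ largest fibers contain at least $q\min(1,d/a)$ points. By Lemma 3.1, $a\ge\Delta/2$, which proves the bound on $q$.

The vector in Lemma 3.2(ii) has at most $2^r$ non-zero entries, so $\rho_d\ge\min(1,d/2^r)$. Hence $2^r\ge\Delta$ and $n\ge\frac14k\log\Delta$. Lemma 3.2(i) gives $n\ge k/(4\epsilon)$. This proves (3).

Since $k=\log N/\log q$, we have
$$t\ge\frac{\log N}4\cdot\frac{q\log\Delta}{\log q}.\tag{4}$$

Suppose first that $q\le\Delta^2$. Then (3) and (4) give $t\ge\frac1{48}\Delta\log N\log(2k)$. Also $\log_\Delta N\le2k$, so $\log(2\log_\Delta N)\le2\log(2k)$.

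Now suppose $q>\Delta^2$. Then (4) gives
$$t\ge\frac{\Delta\log N}4\cdot\frac{\sqrt q}{\log q}=\Omega(\Delta\log N\log q).$$
This suffices, because $2\log_\Delta N\le2k\log q\le q^2$. ◀

For fixed $\epsilon$ and $d\ge2$, the bound is $\Omega(d\log N\log\log_dN)$. For $n=q$, (3) gives $t=\Omega((k+d\log k)^2/\epsilon^2)$. The hypothesis $\epsilon<1$ is needed in this argument, because only half the mass of (2) is concentrated.

The same polynomials limit list recovery.

▶ **Corollary 3.7.** *Let $j\ge0$ be an integer and $D=2^j$. If an $[n,k]_q$-RS code is $(\ell,L)$-zero error list recoverable with $\ell\ge1+2q/(j+2)$, then $L\ge N^{1/D}/D$.*

**Proof.** Let every input list be the value set of the polynomial $\Phi$ from Lemma 3.5. For each $g$ of degree at most $(k-1)/D$, the codeword of $\Phi(g)$ lies in these lists.

There are $q^{\lceil k/D\rceil}\ge N^{1/D}$ choices of $g$. The map $g\mapsto\Phi(g)$ is at most $D$-to-one, since $\Phi(Y)=f$ has at most $D$ solutions in the field $\mathbb F_q(X)$. ◀

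In contrast, a random code attains $L=2\ell$ with $q=O(\ell)$ and $n=O(\log N)$ [19, Theorem 2.4].

### 3.4 Folded codes

The third scheme of [19] uses Parvaresh-Vardy codes of order $s$. It trades a factor $d^{1/s}$ against a factor that grows with $s$. Folded RS codes [11] are closely related to these codes, and for them such a trade-off is unavoidable.

We allow any folding pattern. Each of $n\le q$ positions is assigned $s$ points of $\mathbb F_q$. The symbol at that position lists the values of the message polynomial at those points. The matrix thus has $t=nq^s$ rows.

▶ **Theorem 3.8.** *Suppose $2s+3\le k\le q$ and the matrix of such a code is $d$-separating. Then $t>d(3/2)^s$ and $q^s>d$. If the positions together cover at least half of $\mathbb F_q$, then $t\ge d\cdot2^{\Omega(\sqrt{\log d})}$.*

**Proof.** The polynomial $Y^2+Y$ takes $a\le(q+1)/2\le2q/3$ values. There are at least $q^{s+2}/2>na^s$ messages $g^2+g$ with $\deg g\le s+1$. Their columns vanish outside a common set of $na^s$ rows. Hence there is a null vector with at most $na^s+1$ non-zero entries. Both of its parts are $na^s$-sparse, so $d<na^s\le(2/3)^st$.

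Polynomials of degree less than $s$ take each possible symbol exactly once at each position. So
$$\sum_{\deg g<s}\left(e_g-e_{g+X^s}\right)$$
is a null vector, and $q^s>d$.

If $ns\ge q/2$, it follows that $t>nd>d^{1+1/s}/(2s)$. Use this bound when $s\le\sqrt{\log d}$, and the first bound otherwise. ◀

## 4 Limits of linear outer codes

In this section $N=2^\kappa$ and $q=2^m$. An *$\mathbb F_2$-linear code* is given by linear maps $\pi_1,\dots,\pi_n:\mathbb F_2^\kappa\to\mathbb F_2^m$. An *odd sum* of $w_1,\dots,w_r$ is a vector $w_T=\sum_{i\in T}w_i$ with $|T|$ odd.

▶ **Lemma 4.1.** *Let $w_1,\dots,w_r$ be linearly independent, and suppose that every $\ker\pi_j$ contains an odd sum of them. Then the matrix of the code is not $2^{r-1}$-separating.*

**Proof.** The vector $\sum_T(-1)^{|T|}e_{w_T}$ is non-zero and has $2^{r-1}$ entries of each sign. If $w_{T_j}\in\ker\pi_j$ is an odd sum, then the terms $T$ and $T\triangle T_j$ cancel at position $j$. Now apply Lemma 2.2. ◀

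### 4.1 Arbitrary linear codes

▶ **Lemma 4.2.** *Let $1\le r\le m$ and $nq\le N^{1/8}$. Vectors as in Lemma 4.1 exist whenever*
$$n\le\frac\kappa4\ln\frac{m+2}{m-r+2}.\tag{5}$$

**Proof.** Let $U_j\subseteq\mathbb F_2^\kappa$ be the row space of $\pi_j$. After choosing independent vectors $w_1,\dots,w_i$, define
$$A_j=\{\xi\in U_j\mid\langle\xi,w_1\rangle=\dots=\langle\xi,w_i\rangle=1\}.$$
This linear system has no solution exactly when some odd sum of $w_1,\dots,w_i$ lies in $\ker\pi_j$. Call position $j$ *alive* if $A_j\ne\emptyset$. We must leave no position alive after $r$ steps.

Give each alive position the *weight* $\omega_j=1+2^{i-m}|A_j|$ and the *cost* $\beta_j=\dim\operatorname{span}A_j$. Let $\Psi_i$ be the total weight, so that $\Psi_0\le2n$.

Write $|A_j|=2^{m-i+h}$. Since $A_j$ is an affine subspace,
$$\beta_j\le m-i+1+h\le(m-i+1)(1+2^h)=(m-i+1)\,\omega_j.\tag{6}$$

We now choose $w_{i+1}$, for $0\le i<r$. Select alive positions as *targets* until their total cost reaches $\kappa/2$ or no alive position is left. Let $Y$ be the span of the targets' sets $A_j$. Each cost is at most $m\le\kappa/8$, so $\dim Y\le5\kappa/8$. It follows that
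$$\Big|\bigcup_{j=1}^n(U_j+Y)\Big|\le nq\cdot2^{5\kappa/8}\le2^{3\kappa/4}<2^{\kappa-i}.$$
We can therefore pick $\xi^*$ outside this union and orthogonal to $w_1,\dots,w_i$.

Choose $w_{i+1}$ uniformly among the vectors orthogonal to $Y$ that satisfy $\langle\xi^*,w_{i+1}\rangle=1$. The last condition makes it linearly independent of $w_1,\dots,w_i$.

Consider $\xi\in A_j$. If $\xi\in Y$, then $\langle\xi,w_{i+1}\rangle=0$ and $\xi$ is removed. In particular, no target stays alive.

If $\xi\notin Y$, then also $\xi\notin\xi^*+Y$, by the choice of $\xi^*$. In this case $\langle\xi,w_{i+1}\rangle$ is a uniform bit. So the expected size of each $A_j$ is at least halved, which makes up for the doubling of $2^{i-m}$. Hence some choice of $w_{i+1}$ gives
$$\Psi_{i+1}\le\Psi_i-\sum_{j\text{ a target}}\omega_j.$$

If all alive positions were targets, then $\Psi_{i+1}=0$. Otherwise, by (6), the total weight drops by at least $\kappa/(2(m-i+1))$. Finally,
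$$\frac\kappa2\sum_{i=0}^{r-1}\frac1{m-i+1}\ge\frac\kappa2\ln\frac{m+2}{m-r+2}\ge2n.$$
Thus $\Psi_r=0$. ◀

▶ **Theorem 4.3.** *Let $q\ge d\ge2$. If the matrix of an $\mathbb F_2$-linear code is $d$-separating, then*
$$t\ge\min\left(N^{1/8},\ \tfrac1{16}\,d\log N\cdot\ln\log d\right).$$
*In particular, $t=\Omega(d\log N\log\log d)$ when $N\ge d^9$.*

**Proof.** Assume $t\le N^{1/8}$. Put $r=\lfloor\log d\rfloor$ and $c=m-r\ge0$. By Lemmas 4.1 and 4.2, inequality (5) fails. For $a\ge1$ we have $\ln(1+r/a)\ge\ln(1+r)/a$. Therefore
$$t=n2^{r+c}\ge\frac{d\kappa}8\cdot\frac{2^c}{c+2}\ln(1+r)\ge\frac{d\kappa}{16}\ln\log d.$$
When $d\le N^{1/9}$, the last expression is $O(N^{1/8})$, which gives the second claim. ◀

The proof also applies to expansion. The span of $w_1,\dots,w_r$ has $2^r$ messages but at most $2^{r-1}$ symbols at each position. So an $\mathbb F_2$-linear lossless expander for sets of size up to $d$, with $d\le q=O(d)$ and $N\ge d^9$, has degree $\Omega(\log N\log\log d)$.

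List recovery involves no signs, so a simpler greedy argument is enough. It rules out every constant ratio $L/\ell$.

▶ **Theorem 4.4.** *Consider an $\mathbb F_2$-linear code with $N\ge q^8$ that is $(\ell,L)$-zero error list recoverable, where $\ell=2^b$ for an integer $1\le b<m$. Then $L\ge2^a\ell$ for every positive integer $a$ such that*
$$a\cdot\max(n,\kappa)\le\frac\kappa4\ln\frac m{m-b}.$$

**Proof.** By appending zero maps, we may assume $n\ge\kappa$. Note that $a\le m$. We build subspaces $W_0\subset W_1\subset\dots\subset W_{a+b}$ with $\dim W_i=i$. At step $i$ we visit the next $h_i$ positions in cyclic order, where
$$h_i=\left\lfloor\frac{\kappa/2}{m+a-i}\right\rfloor\ge\frac\kappa{4(m+a-i)}.$$
These positions are distinct, since $h_i\le n$.

At each visited position with $\dim(W_{i-1}\cap\ker\pi_j)<a$, impose the requirement $\pi_j(w)\in\pi_j(W_{i-1})$. For such a position $\dim\pi_j(W_{i-1})\ge i-a$, so it contributes at most $m+a-i$ linear conditions.

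There are at most $\kappa/2$ conditions in total, and $i\le2m<\kappa/2$. Some solution $w$ therefore lies outside $W_{i-1}$. Let $W_i$ be spanned by $W_{i-1}$ and $w$. This raises the dimension of each of the chosen intersections by one.

The total number of visits is at least $\frac\kappa4\ln\frac m{m-b}\ge an$. So every position is visited at least $a$ times, and $\dim\pi_j(W_{a+b})\le b$ for all $j$. The lists $\pi_j(W_{a+b})$ contain the codewords of $2^{a+b}$ messages. ◀

Thus, for $N\ge q^8$ and large $\ell$, the random code parameters $q=O(\ell)$ and $n=O(\log N)$ force $L\ge\ell(\log\ell)^{\Omega(1)}$ on every $\mathbb F_2$-linear code.

### 4.2 Random linear codes

In a *random* $\mathbb F_2$-linear code, the maps $\pi_j$ are independent and uniform. The loss is then larger. The proof is in Appendix B.

▶ **Theorem 4.5.** *Let $d$ be sufficiently large, $q\ge d$ and $N\ge d^4$. Suppose that*
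$$nq\le\tfrac1{128}\,d\log N\log d.$$
*Then, with probability at least $1-2N^{-1/4}$, the matrix of a random $\mathbb F_2$-linear code is not $d$-separating.*

## A Missing Proofs from Section 2

### A.1 Proof of Lemma 2.2

**Proof.** For a null vector $v$, the signals $v_+$ and $v_-$ are distinct and non-negative, and they have equal measurements. This proves the first claim.

A decoder returns the same $\hat x$ for both signals. Hence (1) gives
$$\|v\|_1\le\|v_+-\hat x\|_1+\|v_--\hat x\|_1\le(1+\epsilon)\big(\sigma_d(v_+)+\sigma_d(v_-)\big)\le(1+\epsilon)\,\sigma_d(v).$$
Rearranging proves the second claim. ◀

### A.2 Proof of Lemma 2.3

**Proof.** Let $v$ be a null vector with $v_f>0$. Add the $n$ equations of $Mv=0$ that involve column $f$. Every other column appears in at most $k-1$ of them, so
$$nv_f\le(k-1)\|v_-\|_1=(k-1)\|v\|_1/2.$$
The same argument applies to $-v$. Summing over $d$ coordinates completes the proof. ◀

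## B Proof of Theorem 4.5

**Proof.** Put $r=\lfloor\log d\rfloor$ and $c=m-r+2\ge2$. We may assume $r\ge72$. Since $q\ge d2^c/8$ and $\log d\le2r$, the hypothesis gives
$$n\le\frac{r\kappa}{8\cdot2^c}\le\frac{r\kappa}{8c}.\tag{7}$$

If $c>r/8$, then $c\ge10$ and $m\le9c$. So $nm\le9c^2\kappa/2^c<\kappa$. Two messages then have the same codeword, and we are done. Assume from now on that $c\le r/8$.

Let $\pi$ be a uniform linear map. For a linearly independent tuple $w=(w_1,\dots,w_r)$, let $E_w$ be the event that $\ker\pi$ contains an odd sum of $w$. Its probability $p$ does not depend on $w$.

Each of the $2^{r-1}$ odd sums lies in $\ker\pi$ with probability $2^{-m}$, and these events are pairwise independent. Put $\mu=2^{r-1-m}\le1/2$. Inclusion-exclusion gives
$$p\ge\mu-\mu^2/2\ge2^{-c}.$$

Let $Z$ count the tuples that satisfy the hypothesis of Lemma 4.1. Choose two linearly independent tuples $w$ and $w'$, uniformly and independently of each other. Then
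$$\frac{\mathbb E Z^2}{(\mathbb EZ)^2}=\mathbb E_{w,w'}\,R(w,w')^n,\qquad\text{where }R(w,w')=\frac{\Pr[E_w\cap E_{w'}]}{p^2}.$$
Let $W$ and $W'$ be the spans of the two tuples, and let $i=\dim(W\cap W')$. We claim that
$$R(w,w')^n\le2^{i\kappa/4}.\tag{8}$$

If $i=0$, the two events are independent and $R=1$. If $i>r/2$, then $R\le1/p\le2^c$, and (7) gives (8).

Suppose $1\le i\le r/2$. Let $G$ be the event that $\pi$ is injective on $W\cap W'$. It fails with probability at most $2^{i-m}\le2^{-r/2}$.

Given the restriction of $\pi$ to $W\cap W'$, the events $E_w$ and $E_{w'}$ are independent. Composing $\pi$ with an invertible map of $\mathbb F_2^m$ preserves its kernel and its distribution. Hence all injective restrictions give $E_w$ the same conditional probability, namely $\Pr[E_w\mid G]\le p/\Pr[G]$. The same holds for $E_{w'}$. Therefore
$$R\le\frac1{\Pr[G]}+\frac{1-\Pr[G]}{p^2}\le1+2^{1-r/2}+2^{2c-r/2}\le1+2^{1-r/4}.$$
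By (7), $n\le r\kappa/16$. Since $r\ge72$, it follows that $R^n\le2^{\kappa/4}$. This proves (8).

The space $W$ contains at most $2^{ri}$ linearly independent $i$-tuples. Each lies in $W'$ with probability at most $2^{-(\kappa-r)i}$. As $\kappa\ge4r$,
$$\Pr[\dim(W\cap W')\ge i]\le2^{-(\kappa-2r)i}\le2^{-i\kappa/2}.$$
Together with (8), this gives
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le1+\sum_{i\ge1}2^{-i\kappa/4}\le1+2N^{-1/4}.$$
By Chebyshev's inequality, $Z>0$ with probability at least $1-2N^{-1/4}$. Lemma 4.1 completes the proof. ◀
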